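\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[margin=2.7cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newcommand{\RL}{{\mathbb R}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\clM}{{\mathcal M}}
\newcommand{\clR}{{\mathcal R}}
\newcommand{\clS}{{\mathcal S}}
\newcommand{\clJ}{{\mathcal J}}
\newcommand{\bj}{{\mathbf j}}
\newcommand{\qed}{\hfill$\Box$\par\medbreak}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{Alphabet-Free Finite de Finetti Theorems\\ with Linear Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The finite de Finetti theorem of Berta, Gavalakis and Kontoyiannis is strengthened: at an explicit cost, the mutual information in their bound may be conditioned on any statistic of the individual variables. This removes the alphabet size from de Finetti bounds with linear constraints. Suppose that, in an exchangeable vector of length $n$ on a standard Borel space, the conditional law of each variable given the others satisfies $r$ linear constraints. Then the relative entropy from the law of the first $k$ variables to the set of mixtures of i.i.d.\ laws satisfying the same constraints is at most $\log[(n+r)^k(n-k)!/n!]$, and the total variation distance is at most $k(k-1+4r)/(n+r)$. For $k\geq2$, the worst-case error vanishes if and only if $k(k+r)=o(n)$, and both bounds have the optimal order when $r\leq k$, when $kr\geq n$, or when a constrained side variable is allowed.
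\end{abstract}

\section{Introduction: de Finetti's theorem and linear constraints}

Random variables $X_1^n=(X_1,\ldots,X_n)$ are called {\em exchangeable} when reordering them does not change their joint law, and a process is exchangeable when all its initial segments are. Such processes are described by a classical result~\cite{deF,HS}.

\begin{theorem}[de Finetti, Hewitt and Savage]
The law of an exchangeable process with values in a standard Borel space $A$ is a mixture of laws of independent and identically distributed (i.i.d.) processes.
\end{theorem}

In other words, the law $P_{X_1^k}$ of $X_1^k$ equals $M_{k,\mu}:=\int Q^k\,d\mu(Q)$, for some probability measure $\mu$ on the space $\clM_1(A)$ of probability measures on $A$.

This representation respects linear constraints. Given a measurable $g:A\to\RL^r$, we say that $X_1^n$ {\em satisfies the $r$ constraints $g$} if $g(X_1)$ is integrable and,
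\begin{equation}
\E[g(X_1)|X_2^n]=0\quad\mbox{a.s.}
\label{eq:constraint}
\end{equation}
We say that $\mu$ {\em preserves} $g$ if $\int g\,dQ=0$ for $\mu$-almost every $Q$. If an exchangeable process satisfies~(\ref{eq:constraint}) for every $n$, then its mixing measure preserves $g$, by martingale convergence.

For a finite vector, the most one can ask is that $P_{X_1^k}$ be close to some $M_{k,\mu}$ with $\mu$ preserving $g$. The error in this approximation controls the convergence of a standard hierarchy of relaxations for polynomial optimisation over the simplex under affine constraints~\cite{BBFS}.

\subsection{Earlier bounds}

We write $D(P\|Q)$ for the relative entropy, in nats, $\|P-Q\|=\sup_F|P(F)-Q(F)|$ for the total variation distance, and $(n)_k=n!/(n-k)!$.

Berta, Gavalakis and Kontoyiannis~\cite[Theorem~2.1]{BGK}, adapting an argument of Brand\~ao and Harrow~\cite{BH}, showed that for every exchangeable $X_1^n$ and $k<n$ there is a $\mu$ with,
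\begin{equation}
D(P_{X_1^k}\|M_{k,\mu})\leq\frac{1}{n-k+1}\sum_{i=1}^kI(X_1^{i-1};X_k^n).
\label{eq:BGK}
\end{equation}
Their $\mu$ is the law of a predictive distribution $P_{X_1|X_{k+1}^m}$, so it preserves every constraint that $X_1^n$ satisfies. On a finite alphabet the right-hand side is at most $\frac{k(k-1)}{2(n-k+1)}\log|A|$, and on general spaces it may be infinite.

If constraints are ignored, one can take $\mu$ to be the law of the empirical measure of $X_1^n$. This gives,
\begin{equation}
\|P_{X_1^k}-M_{k,\mu}\|\leq\frac{k(k-1)}{2n},
\qquad
D(P_{X_1^k}\|M_{k,\mu})\leq\log\frac{n^k}{(n)_k}.
\label{eq:free}
\end{equation}
The first bound is due to Diaconis and Freedman~\cite{DF}. The second, which is tight, is due to Song, Attiah and Yu~\cite{SAY} for discrete alphabets and to Gavalakis, Johnson and Kontoyiannis~\cite{GJK} in general. On small alphabets, better rates follow from a sampling bound of Stam~\cite{stam,JGK}. However, the empirical measure usually violates the constraints.

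Further constrained de Finetti theorems have recently been proved for convex bodies, quantum states and quantum channels~\cite{ZKSP,KZ,YBD}. Their errors depend on dimensional or geometric parameters of the state space. The closest alphabet-free result we know is that of Christandl and Toner~\cite{CT} for non-signalling conditional distributions. In the present language, it treats the special constraints that fix the law of a statistic with $r+1$ values, and it gives a total variation bound of order $(r+1)k^2/n$. For general linear constraints, it is argued in~\cite{BGK}, on complexity-theoretic grounds, that the factor $\log|A|$ is probably unavoidable.

\subsection{An approach through reweighting}

Our main result, Theorem~\ref{thm:main}, contains both~(\ref{eq:BGK}) and the relative entropy bound in~(\ref{eq:free}) as special cases. It shows that the alphabet size can always be replaced by the number of constraints. Indeed, Corollary~\ref{cor:free} states that, if $X_1^n$ is exchangeable on a standard Borel space and satisfies $r$ constraints $g$, then,
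$$\inf_\mu D(P_{X_1^k}\|M_{k,\mu})\leq\log\frac{(n+r)^k}{(n)_k}
\leq\frac{k(k-1)}{2(n-k+1)}+\frac{kr}{n},$$
where the infimum is over all $\mu$ that preserve $g$. Under the same assumptions, Theorem~\ref{thm:side} gives,
$$\inf_\mu\|P_{X_1^k}-M_{k,\mu}\|\leq\frac{k(k-1+4r)}{n+r}.$$
Thus any fixed number of constraints can be preserved at the Diaconis--Freedman rate $k^2/n$, with no condition on $g$ beyond integrability. Pinsker's inequality applied to~(\ref{eq:BGK}) gives only $k\sqrt{(\log|A|)/n}$. There is no conflict with the hardness argument in~\cite{BGK}, where the number of constraints may grow with the alphabet.

In Section~\ref{s:lower} we show that, for $k\geq2$, the condition $k(k+r)=o(n)$ is necessary as well as sufficient for the worst-case error to vanish. In the formulation with a constrained side variable, as in~\cite{BBFS,BH}, both bounds are optimal up to absolute constants for all $2\leq k\leq n$ and all $r$. Without a side variable we prove this when $r\leq k$ or $kr\geq n$. The exact order in the range $k\ll r\ll n/k$ is then left open.

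The idea is to reweight the empirical measure, and add a little mass outside the sample, so that the constraints hold exactly. Reweighting of this kind goes back to Owen's empirical likelihood~\cite{owen}, and its dual description in terms of betting strategies is familiar from the bandit literature~\cite{HT,AKJ}. Our weights are leave-one-out ratios of the wealth of Cover's universal portfolio~\cite{cover}. We control them by an infinitesimal form of the shrinking argument of Blum and Kalai~\cite{BK}. When the constraints determine a single law on a finite alphabet, this reduces to the known leave-one-out analysis of Laplace's rule; see, e.g.,~\cite{FF}. The averaging step in the proof of Theorem~\ref{thm:main} is taken from~\cite{BGK}.

\section{Constrained finite de Finetti theorems}

\subsection{A general bound}

We first fix some notation. All spaces are standard Borel, and $\clM_1(A)$ carries the $\sigma$-algebra generated by the maps $Q\mapsto Q(F)$. The value $r=0$ is allowed and means that $g$ is absent.

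Let $\sigma_{k,\ell}(d)$ be the largest relative entropy between $k$ draws without replacement and $k$ draws with replacement, over all urns with $\ell$ balls of at most $d\leq\infty$ colours. Clearly $\sigma_{k,\ell}(1)=0$. Also,
\begin{equation}
\sigma_{k,\ell}(d)\leq\log\frac{\ell^k}{(\ell)_k}
=\sum_{j=0}^{k-1}\log\Big(1+\frac{j}{\ell-j}\Big)
\leq\frac{k(k-1)}{2(\ell-k+1)},
\label{eq:sigma}
\end{equation}
because sampling without replacement is sampling with replacement conditioned on an event of probability $(\ell)_k/\ell^k$.

\begin{theorem}[Exchangeability, information and constraints]
\label{thm:main}
Let $X_1^n$ be an exchangeable vector with values in $A$ that satisfies $r\geq0$ constraints $g$. Let $\phi:A\to B$ be any measurable map such that $g$ is a measurable function of $\phi$, and put $Y_i=\phi(X_i)$. For all $1\leq k\leq\ell\leq n$ and $\varepsilon>0$ there is a probability measure $\mu$ on $\clM_1(A)$ such that:
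\begin{equation}
D(P_{X_1^k}\|M_{k,\mu})\leq
\frac{1}{n-\ell+1}\sum_{i=1}^kI(X_1^{i-1};X_\ell^n|Y_1^n)
+\sigma_{k,\ell}(|B|)+k\log\Big(1+\frac r\ell\Big)+\varepsilon.
\label{eq:main}
\end{equation}
The measure $\mu$ preserves $g$. It also preserves every $P_{X_1}$-integrable $h:A\to\RL$ for which,
\begin{equation}
\E[h(X_1)|Y_1,X_2^n]=0\quad\mbox{a.s.}
\label{eq:h}
\end{equation}
When $r=0$, we may take $\varepsilon=0$.
\end{theorem}

Taking $B$ to be a single point, $r=0$ and $\ell=k$ gives exactly~(\ref{eq:BGK}), together with the preservation of all linear constraints. The opposite choice, $Y_i=X_i$, makes the information term vanish.

The proof rests on two lemmas. The first is deterministic and supplies the weights. The second completes a weighted empirical measure to a law that satisfies the constraints.

\begin{lemma}
\label{lem:shrink}
Let $\Gamma\subset\RL^r$ be a compact convex set containing $0$, and let $\gamma$ be the uniform distribution on $\Gamma$, relative to its linear span. Let $f_1,\ldots,f_\ell$ be affine functions that are nonnegative on $\Gamma$, with $f_j(0)=1$. Then the numbers,
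$$U=\int\prod_{i=1}^\ell f_i\,d\gamma,\qquad
U_j=\int\prod_{i\neq j}f_i\,d\gamma,\qquad a_j=\frac{U_j}{U},$$
are positive, and:
$$\sum_{j=1}^\ell a_jf_j(\theta)\leq\ell+r,\qquad\mbox{for all }\theta\in\Gamma.$$
\end{lemma}

\noindent{\sc Proof. }
The integrands are nonnegative on $\Gamma$ and positive near $0$, and every neighbourhood of $0$ has positive $\gamma$-measure. So $U,U_j>0$. Let $s\leq r$ be the dimension of $\Gamma$. For $0\leq t<1$, the map $\lambda\mapsto(1-t)\lambda+t\theta$ sends $\Gamma$ into itself and multiplies $s$-dimensional volume by $(1-t)^s$. Hence,
$$(1-t)^s\int\prod_{i=1}^\ell\big[(1-t)f_i(\lambda)+tf_i(\theta)\big]\,d\gamma(\lambda)\leq U.$$
The left-hand side is a polynomial in $t$ that equals $U$ at $t=0$. Its derivative there, which is $\sum_jU_jf_j(\theta)-(\ell+s)U$, is therefore at most zero.
\qed

Write $G_j=g(X_j)$, let $S\subset\RL^r$ be the support of the law of $G_1$, and define,
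$$\Lambda=\{\lambda\in{\rm span}(S):1+\lambda\cdot v\geq0\mbox{ for all }v\in S\}.$$
If $b\in{\rm span}(S)$ is nonzero, then $b\cdot G_1$ has mean zero and is not a.s.\ zero. Consequently,
\begin{equation}
b\cdot v<0\quad\mbox{for some }v\in S.
\label{eq:negative}
\end{equation}
The set $\Lambda$ is closed and convex, and it contains $0$. By~(\ref{eq:negative}) it contains no ray from $0$, so it is compact. From now on we discard the null event that some $G_j$ lies outside $S$.

\begin{lemma}
\label{lem:complete}
Let $0<\delta<1$. Suppose $w_1,\ldots,w_\ell\geq0$ are measurable functions of $G_1^\ell$ such that,
\begin{equation}
\sum_{j=1}^\ell w_j(1+\lambda\cdot G_j)\leq1,\qquad\mbox{for all }\lambda\in\Lambda.
\label{eq:admissible}
\end{equation}
Then there is a finite measure $\nu$ on $A$, depending measurably on $G_1^\ell$, whose density with respect to $P_{X_1}$ is a bounded function of $g$, and which satisfies:
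$$(1-\delta)\sum_jw_j+\nu(A)=1,\qquad(1-\delta)\sum_jw_jG_j+\int g\,d\nu=0.$$
\end{lemma}

\noindent{\sc Proof. }
Enumerate the open balls with rational centre and radius that meet $S$ as $O_1,O_2,\ldots$. Let $\nu_i$ be the law of $X_1$ given $G_1\in O_i$, and let $v_i=\int g\,d\nu_i$. The $v_i$ lie in ${\rm span}(S)$, and their closure contains $S$. Put,
$$s=1-(1-\delta)\sum_jw_j,\qquad z=-\frac{1-\delta}{s}\sum_jw_jG_j.$$
By~(\ref{eq:admissible}) we have $s\geq\delta$, and $s(1+\lambda\cdot z)\geq\delta$ for every $\lambda\in\Lambda$.

We claim that $z$ is in the convex hull of the $v_i$. Otherwise, there is a nonzero $b\in{\rm span}(S)$ with $b\cdot z\leq b\cdot v_i$ for all $i$. Then $b\cdot z\leq b\cdot v$ for all $v\in S$, and $b\cdot z<0$ by~(\ref{eq:negative}). So $\lambda=-b/(b\cdot z)$ belongs to $\Lambda$ and has $1+\lambda\cdot z=0$, a contradiction.

Fix an enumeration of the affinely independent finite subfamilies of $(v_i)$. By Carath\'eodory's theorem, there is a first one whose convex hull contains $z$. The corresponding barycentric coordinates $u_i$ are Borel functions of $z$, and $\nu=s\sum_iu_i\nu_i$ has the required properties.
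\qed

\noindent{\sc Proof of Theorem~\ref{thm:main}. }
{\em Step 1: Conditioning.} Let $i\leq k$ and $\ell\leq m\leq n$. Permuting indices does not change the $\sigma$-algebra generated by $Y_1^n$, so exchangeability gives,
$$I(X_1^{i-1};X_i|Y_1^n,X_{\ell+1}^m)=I(X_1^{i-1};X_m|Y_1^n,X_\ell^{m-1}),$$
where empty blocks are constants. By the chain rule, the right-hand sides sum over $m$ to $I(X_1^{i-1};X_\ell^n|Y_1^n)$. Hence there is an $m$ for which $V=(Y_1^n,X_{\ell+1}^m)$ satisfies,
\begin{equation}
\sum_{i=1}^kI(X_1^{i-1};X_i|V)\leq\frac{1}{n-\ell+1}\sum_{i=1}^kI(X_1^{i-1};X_\ell^n|Y_1^n).
\label{eq:average}
\end{equation}
For $j\leq\ell$, let $K_j=P_{X_j|V}$. On the event $\{Y_j=Y_{j'}\}$, swapping $X_j$ and $X_{j'}$ leaves $V$ unchanged. It follows that $K_j=K_{j'}$ a.s.\ on that event.

\smallskip

{\em Step 2: The weights.} Apply Lemma~\ref{lem:shrink} with $\Gamma=\Lambda$ and $f_j(\lambda)=1+\lambda\cdot G_j$, and let $w_j=a_j/(\ell+r)$. These weights satisfy~(\ref{eq:admissible}), and $w_j=w_{j'}$ whenever $Y_j=Y_{j'}$. Moreover,
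$$\frac1{a_j}=1+\lambda_j\cdot G_j,\qquad\mbox{where}\quad
\lambda_j=\frac1{U_j}\int\lambda\prod_{i\neq j}f_i(\lambda)\,d\gamma(\lambda).$$
The vector $\lambda_j$ lies in the bounded set $\Lambda$ and is a function of $(G_i)_{i\neq j}$. So $\E[\lambda_j\cdot G_j]=0$ by~(\ref{eq:constraint}) and exchangeability. Since $\log(1+x)\leq x$, we obtain,
\begin{equation}
\E\log\frac1{\ell w_j}=\log\Big(1+\frac r\ell\Big)+\E\log(1+\lambda_j\cdot G_j)
\leq\log\Big(1+\frac r\ell\Big).
\label{eq:cost}
\end{equation}

{\em Step 3: The mixing measure.} Define $\delta$ by $(1-\delta)^k=e^{-\varepsilon}$, take $\nu$ from Lemma~\ref{lem:complete}, and let $\mu$ be the law of the $V$-measurable random probability measure,
$$\hat Q=(1-\delta)\sum_{j=1}^\ell w_jK_j+\nu.$$
If $r=0$, then $w_j=1/\ell$ and we may take $\delta=0$ and $\nu=0$.

Since $G_j$ is a function of $V$, we have $\int g\,dK_j=G_j$, and so $\int g\,d\hat Q=0$ a.s. Suppose $h$ satisfies~(\ref{eq:h}). For $j\leq\ell$, the variable $V$ is a function of $Y_j$ and $(X_i)_{i\neq j}$, so $\int h\,dK_j=0$ a.s. Also $\int h\,d\nu=0$, because $\E[h(X_1)|Y_1]=0$ and the density of $\nu$ is a bounded function of $\phi$. Thus $\mu$ preserves $g$ and $h$.

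\smallskip

{\em Step 4: The relative entropy.} For $\bj=(j_1,\ldots,j_k)\in\{1,\ldots,\ell\}^k$, write $X_\bj$ and $Y_\bj$ for the corresponding $k$-tuples, and let,
$$K_\bj=K_{j_1}\times\cdots\times K_{j_k},\qquad
\eta_\bj=\prod_{i=1}^k\big[(1-\delta)\ell w_{j_i}\big].$$
Let $\clJ$ be the set of the $(\ell)_k$ tuples with distinct entries. Denote by $p$ and $p'$ the mass functions of $k$ draws from the urn $Y_1,\ldots,Y_\ell$, without and with replacement, respectively. Both $K_\bj$ and $\eta_\bj$ depend on $\bj$ only through $Y_\bj$. Grouping tuples by the value of $Y_\bj$ therefore gives,
$$\hat Q^k\geq\frac1{\ell^k}\sum_\bj\eta_\bj K_\bj
\geq\frac1{(\ell)_k}\sum_{\bj\in\clJ}\frac{p'(Y_\bj)}{p(Y_\bj)}\,\eta_\bj K_\bj.$$
We compare this, term by term, with $\bar P=\frac1{(\ell)_k}\sum_{\bj\in\clJ}P_{X_\bj|V}$. The log-sum inequality, applied to densities, yields,
\begin{equation}
D(\bar P\|\hat Q^k)\leq D(p\|p')
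+\frac k\ell\sum_{j=1}^\ell\log\frac1{(1-\delta)\ell w_j}
+\frac1{(\ell)_k}\sum_{\bj\in\clJ}D(P_{X_\bj|V}\|K_\bj).
\label{eq:three}
\end{equation}
The first term is at most $\sigma_{k,\ell}(|B|)$. By~(\ref{eq:cost}), the second has expectation at most $k\log(1+r/\ell)+\varepsilon$. The $\sigma$-algebra generated by $V$ is invariant under permutations of $X_1^\ell$, so all summands in the third term have the same expectation. By the chain rule, this is the left-hand side of~(\ref{eq:average}).

Finally, $P_{X_1^k}=\E\bar P$ and $M_{k,\mu}=\E\hat Q^k$. Joint convexity gives $D(P_{X_1^k}\|M_{k,\mu})\leq\E D(\bar P\|\hat Q^k)$, and~(\ref{eq:main}) follows.
\qed

\subsection{Explicit alphabet-free theorems}

Let $\phi$ be the identity and $\ell=n$. Then Theorem~\ref{thm:main} and~(\ref{eq:sigma}) give:

\begin{corollary}[Alphabet-free de Finetti theorem with constraints]
\label{cor:free}
Let $X_1^n$ be an exchangeable vector with values in a standard Borel space that satisfies $r$ constraints $g$. For all $1\leq k\leq n$, with the infimum taken over all $\mu$ that preserve $g$:
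$$\inf_\mu D(P_{X_1^k}\|M_{k,\mu})\leq\log\frac{(n+r)^k}{(n)_k}
\leq\frac{k(k-1)}{2(n-k+1)}+\frac{kr}n.$$
\end{corollary}

Passing to total variation through Pinsker's inequality would cost a square root. The next result avoids this loss by using a different mixing measure. It also allows for a side variable $Z$, whose law may be subject to arbitrary constraints of its own.

\begin{theorem}[Total variation and side variables]
\label{thm:side}
Suppose the law of $(Z,X_1^n)$ on $C\times A^n$ is invariant under permutations of the $X_i$. Let $g:A\to\RL^r$ be $P_{X_1}$-integrable, with $\E[g(X_1)|Z,X_2^n]=0$ a.s. Let $\clR\subset\clM_1(C)$ be a measurable set that contains $P_{Z|X_1^n}$ a.s., and let $\clS$ be the set of all mixtures of laws $R\times Q^k$ with $R\in\clR$ and $\int g\,dQ=0$. Then, for $1\leq k\leq n$:
\begin{align}
\inf_{M\in\clS}D(P_{Z,X_1^k}\|M)&\leq\log\frac{(n+r)^k}{(n)_k},
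\label{eq:sideD}\\
\inf_{M\in\clS}\|P_{Z,X_1^k}-M\|&\leq\frac{k(k-1+4r)}{n+r}.
\label{eq:sideT}
\end{align}
\end{theorem}

\noindent{\sc Proof. }
Write $R=P_{Z|X_1^n}$. Take $\bar P$ and $\hat Q$ from the proof of Theorem~\ref{thm:main}, with $Y_i=X_i$ and $\ell=n$. Then $P_{Z,X_1^k}=\E[R\times\bar P]$ and $\E[R\times\hat Q^k]\in\clS$. By joint convexity, the relative entropy between these two laws is at most $\E D(\bar P\|\hat Q^k)$. So~(\ref{eq:sideD}) follows from~(\ref{eq:three}), whose last term is now zero.

For~(\ref{eq:sideT}), apply Lemma~\ref{lem:shrink} with $\ell=n$, $f_j(\lambda)=1+\lambda\cdot G_j$, and the smaller set $\Gamma=\frac12\Lambda$. On $\Gamma$ we have $f_j\geq1/2$. Integrating out one nonnegative factor at a time shows that, for every $J\subset\{1,\ldots,n\}$ and $\lambda\in\Gamma$,
\begin{equation}
\E\Big[\prod_{j\notin J}f_j(\lambda)\,\Big|\,Z,(X_j)_{j\in J}\Big]=1.
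\label{eq:meanone}
\end{equation}
In particular $\E U=1$, so $\tilde\E[\,\cdot\,]:=\E[U\,\cdot\,]$ is expectation under a new probability measure. For functions $\psi$ on $\Gamma$, define the random average,
$$\langle\psi\rangle=\frac1U\int\psi\prod_{j=1}^nf_j\,d\gamma.$$
Then $a_j=\langle1/f_j\rangle\leq2$. By~(\ref{eq:meanone}) we have $\tilde\E a_j=1$ and, writing $\delta_x$ for the point mass at $x$,
\begin{equation}
P_{Z,X_1^k}=\frac1{(n)_k}\sum_{\bj\in\clJ}
\tilde\E\Big[\Big\langle\prod_{i=1}^k\frac1{f_{j_i}}\Big\rangle\,R\times\delta_{X_\bj}\Big].
\label{eq:represent}
\end{equation}

Let $\alpha=2(n+r)-\sum_ja_j$. Lemma~\ref{lem:shrink} with $\theta=0$ gives $\alpha\geq n+r\geq\sum_ja_j$. For $\theta\in\Lambda$ we have $f_j(\theta)=2f_j(\theta/2)-1$, so the lemma also gives $\sum_ja_jf_j(\theta)\leq\alpha$. Hence the weights $w_j=a_j/\alpha$ satisfy~(\ref{eq:admissible}). Fix $0<\delta<1$, take $\nu$ from Lemma~\ref{lem:complete}, and now set,
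$$\hat Q=(1-\delta)\sum_jw_j\delta_{X_j}+\nu,\qquad M=\tilde\E[R\times\hat Q^k]\in\clS.$$

We construct a measure of nearly full mass that lies below both $M$ and $P_{Z,X_1^k}$. Put $b_j=\exp\langle-\log f_j\rangle$ and $\beta_j=b_j/\alpha$. By Jensen's inequality, $b_j\leq a_j$ and $\prod_ib_{j_i}\leq\langle\prod_i1/f_{j_i}\rangle$. Since $\alpha^k\geq(n)_k$, the measure,
$$M_0=(1-\delta)^k\sum_{\bj\in\clJ}\tilde\E\Big[\Big(\prod_{i=1}^k\beta_{j_i}\Big)R\times\delta_{X_\bj}\Big],$$
is dominated by $M$ and, in view of~(\ref{eq:represent}), by $P_{Z,X_1^k}$. Therefore $\|P_{Z,X_1^k}-M\|\leq1-M_0(C\times A^k)$.

It remains to estimate this mass. Using $b_j\leq a_j\leq2$, and then Lemma~\ref{lem:shrink},
$$\sum_j(a_j-b_j)\leq2\sum_j\log\frac{a_j}{b_j}
=2\Big\langle\sum_j\log(a_jf_j)\Big\rangle
\leq2\Big\langle\sum_j(a_jf_j-1)\Big\rangle\leq2r.$$
Also $\tilde\E[\alpha-\sum_ja_j]=2r$. So $\beta:=\sum_j\beta_j\leq1$ satisfies $\tilde\E[1-\beta]\leq4r/(n+r)$. Each $\beta_j$ is at most $2/(n+r)$, and a union bound over repeated indices gives,
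$$\sum_{\bj\in\clJ}\prod_{i=1}^k\beta_{j_i}\geq\beta^k-\binom k2\sum_j\beta_j^2
\geq1-k(1-\beta)-\frac{k(k-1)}{n+r}.$$
Applying $\tilde\E$ and letting $\delta\downarrow0$ proves~(\ref{eq:sideT}).
\qed

The bound~(\ref{eq:sideT}) carries the dimension-free convergence rate for polynomial optimisation over the simplex~\cite{KLP} over to its affine sections.

\begin{corollary}[Polynomial optimisation]
Let $A$ be finite, $f:A^k\to[0,1]$ and $g:A\to\RL^r$. Let $v$ be the maximum of $\int f\,dQ^k$ over the laws $Q$ with $\int g\,dQ=0$, assuming there is one. For $n\geq k$, let $v_n$ be the value of the linear program that maximises $\E f(X_1^k)$ over exchangeable laws on $A^n$ satisfying~{\rm(\ref{eq:constraint})}. Then:
$$v\leq v_n\leq v+\frac{k(k-1+4r)}{n+r}.$$
\end{corollary}

\noindent{\sc Proof. }
If $\int g\,dQ=0$, then $Q^n$ is feasible for the linear program. This gives the first inequality. The second follows from~(\ref{eq:sideT}) with $Z$ constant.
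\qed

\subsection{Examples}

The first example has a single constraint, and both of the earlier mixing measures fail on it. It is a continuous, many-party version of the Popescu--Rohrlich box~\cite{PR}.

\medskip

\noindent{\bf Example 1. }
Let $B_1,\ldots,B_n$ be independent fair bits. Given these, and independently for each pair $a<b$, let $\xi_{ab}$ be uniform on $\RL/{\mathbb Z}$ and let $\xi_{ba}=B_aB_b/2-\xi_{ab}$. Put $\xi_{aa}=0$ and $\zeta_a=(a,B_a,\xi_{a1},\ldots,\xi_{an})$, and let $X_1^n$ be $\zeta_1,\ldots,\zeta_n$ in uniformly random order. Each $B_a$ is independent of $(\zeta_b)_{b\neq a}$. So $X_1^n$ satisfies the constraint that the second coordinate has mean $1/2$.

The empirical measure violates this constraint unless exactly half of the bits equal~$1$. Now consider the event that two symbols have labels $a\neq b$, and that the entry $\xi_{ab}$ of the first and the entry $\xi_{ba}$ of the second add up to $0$ or $1/2$. It has probability one for $(X_1,X_2)$. It has probability zero for two independent draws from $P_{X_1|X_{k+1}^m}$, because the two entries are then independent and uniform. Hence, for $2\leq k<n$, every predictive mixture is singular with respect to $P_{X_1^k}$, and the right-hand side of~(\ref{eq:BGK}) is infinite. In contrast, Corollary~\ref{cor:free} gives the bound $\log[(n+1)^k/(n)_k]$ with the constraint preserved.

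\medskip

An intermediate choice of $\phi$ is useful when the alphabet and the number of constraints are both infinite.

\medskip

\noindent{\bf Example 2. }
Suppose the pairs $X_i=(Y_i,W_i)$ are exchangeable, where $Y_i$ is a covariate in a standard Borel space and $W_i$ is a response with $d$ possible values. Assume that $X_1^n$ satisfies $r$ constraints that involve only the covariate. Since $I(X_1^{i-1};X_\ell^n|Y_1^n)\leq(i-1)\log d$, Theorem~\ref{thm:main} with $\ell=\lceil n/2\rceil$ gives, for $k\leq n/4$,
$$D(P_{X_1^k}\|M_{k,\mu})\leq\frac{k(k-1)(2+\log d)+2kr}{n}+\varepsilon.$$
This $\mu$ also preserves every constraint of the form~(\ref{eq:h}) on the law of the response given the covariate.

\subsection{Lower bounds}
\label{s:lower}

For given $n,k,r$, let $D^*$ and $T^*$ be the suprema of the left-hand sides of~(\ref{eq:sideD}) and~(\ref{eq:sideT}) over all instances of Theorem~\ref{thm:side}. Let $D_0^*\leq D^*$ and $T_0^*\leq T^*$ be the suprema over instances with no side variable.

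\begin{theorem}[Optimality]
\label{thm:lower}
There is an absolute constant $c>0$ such that, for all $2\leq k\leq n$ and $r\geq0$, with $\rho=\min\{1,kr/n\}$:
\begin{align*}
D^*&\geq c\log\frac{(n+r)^k}{(n)_k},
&T^*&\geq c\min\Big\{1,\frac{k(k+r)}n\Big\},\\
D_0^*&\geq c\Big[\log\frac{n^k}{(n)_k}+\rho k\log\Big(1+\frac rn\Big)\Big],
&T_0^*&\geq c\min\Big\{1,\frac{k^2}n+\rho^2\Big\}.
\end{align*}
These bounds are attained on finite alphabets, with $\clR$ defined by linear constraints.
\end{theorem}

The first line matches Theorem~\ref{thm:side} up to constants, and so does the second when $r\leq k$ or $kr\geq n$. Each of the four quantities tends to zero if and only if $k(k+r)/n\to0$.

The proof uses a linear system that is locally solvable but far from globally solvable. This is a standard source of lower bounds for relaxation hierarchies; compare~\cite{schoenebeck,MR}.

\medskip

\noindent{\sc Proof. }
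{\em Step 1: Random permutations.} As in~\cite{DF,SAY}, let $X_1^n$ be a uniformly random permutation of $\{1,\ldots,n\}$, and let $g=0$. The entries of $X_1^k$ are always distinct. By Maclaurin's inequality, this event has probability at most $(n)_k/n^k$ under every $Q^k$. Hence,
\begin{equation}
D_0^*\geq\log\frac{n^k}{(n)_k}\geq\frac{k^2}{4n},\qquad
T_0^*\geq1-e^{-k^2/(4n)}.
\label{eq:birthday}
\end{equation}
If $r\leq18$, then $kr/n\leq9k^2/n$ and the theorem follows. So assume that $L:=r+1\geq20$, and put,
$$t=\min\{n,\lfloor L/10\rfloor\}\geq2,\qquad
\omega=\frac{5t}L\leq\frac12,\qquad\kappa=\frac{kt}n.$$
If $L\leq10n$, then $t\geq L/20$. If $L>10n$, then $t=n$ and $(L/(5n))^4\geq1+L/n$. In both cases,
\begin{equation}
\kappa\log\frac1\omega\geq\frac k{30}\log\Big(1+\frac rn\Big),\qquad
\min\{1,\kappa\}\geq\frac\rho{20}.
\label{eq:parameters}
\end{equation}

{\em Step 2: A linear system.} Fix a prime $q>2^{L^2}$, regard $1,\ldots,L$ as elements of ${\mathbb F}_q$, and let $\Pi$ be the set of polynomials over ${\mathbb F}_q$ of degree less than $t$. We claim that there are $\tau_{uv}=\tau_{vu}\in{\mathbb F}_q$ such that, for any $p_1,\ldots,p_L,p'_1,\ldots,p'_L\in\Pi$, the equation,
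$$p_u(v)+p'_v(u)=\tau_{uv},$$
holds for at most $2tL$ pairs $u<v$. Indeed, choose the $\tau_{uv}$, $u<v$, independently and uniformly. A union bound over the polynomials and over the sets of $2tL+1$ pairs shows that the claim fails with probability at most $q^{2tL}2^{L^2}q^{-(2tL+1)}<1$. Interchanging the two families gives the same bound for pairs $u>v$.

Let $C=\{1,\ldots,L\}\times\Pi$. Call $(u,p),(v,p')\in C$ {\em compatible} if $u=v$ or $p(v)+p'(u)=\tau_{uv}$. A random element of $C$ can be written as $(u,p_u)$, where the random family $(p_1,\ldots,p_L)$ is independent of $u$. Conditioning on the families, we see that any two independent elements of $C$ with uniform first coordinates are compatible with probability at most $(4tL+L)/L^2\leq\omega$.

\smallskip

{\em Step 3: The exchangeable vector.} For $W\subset\{1,\ldots,L\}$ with $|W|\leq t+1$, let $\Omega_W$ be the set of families $(p_u)_{u\in W}$ for which the symbols $(u,p_u)$ are pairwise compatible. By polynomial interpolation, for each $u\in W$, every element of $\Omega_{W\setminus\{u\}}$ has exactly $q^{t-|W|+1}$ extensions in $\Omega_W$. So $\Omega_W$ is nonempty, and the uniform law on $\Omega_W$ projects to the uniform law on $\Omega_{W\setminus\{u\}}$.

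Choose a uniformly random $t$-element set $J\subset\{1,\ldots,n\}$ and, independently, i.i.d.\ uniform $u_0,\ldots,u_n\in\{1,\ldots,L\}$. Let $W=\{u_i:i\in J\cup\{0\}\}$, and draw $(p_u)$ uniformly from $\Omega_W$. With $A=C\cup\{\star\}$, define,
$$Z=(u_0,p_{u_0}),\qquad
X_i=\begin{cases}(u_i,p_{u_i}),&i\in J,\\ \star,&i\notin J.\end{cases}$$
This law is invariant under permutations of the $X_i$. By the projection property, $u_1$ is independent of $(J,Z,X_2^n)$, and $u_0$ is independent of $X_1^n$.

For $1\leq v\leq r$, let $g_v(u,p)={\mathbf 1}\{u=v\}-{\mathbf 1}\{u=L\}$ and $g_v(\star)=0$. Let $\clR$ consist of the laws on $C$ with uniform first coordinate. The assumptions of Theorem~\ref{thm:side} hold, and they continue to hold if $Z$ is deleted.

\smallskip

{\em Step 4: Distance from the mixtures.} We treat both versions together. Let $P$ be the law of $(Z,X_1^k)$ or of $X_1^k$, and let $M$ be any mixture in the corresponding set $\clS$. Let $N$ count the entries other than $\star$, and let $F$ be the event that these entries are pairwise compatible. Then $P(F)=1$.

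Under each product component of $M$, given the positions of these $N$ entries, they are independent with uniform first coordinates. Applying Step~2 to $\lfloor N/2\rfloor$ disjoint pairs gives,
$$M(F\cap\{N=j\})\leq\omega^{\lfloor j/2\rfloor}M(N=j),\qquad j\geq0.$$
Thus $\int_F\omega^{-\lfloor N/2\rfloor}\,dM\leq1$, and Jensen's inequality yields,
\begin{equation}
D(P\|M)\geq\E_P\lfloor N/2\rfloor\,\log\frac1\omega.
\label{eq:lowD}
\end{equation}
Since $\omega\leq1/2$, we also have $M(F\cap\{N\geq2\})\leq M(F^c)\leq\|P-M\|$. Therefore,
\begin{equation}
\|P-M\|\geq\tfrac12P(N\geq2).
\label{eq:lowT}
\end{equation}

The variable $H=|J\cap\{1,\ldots,k\}|$ is hypergeometric with mean $\kappa$, and,
\begin{equation}
\Pr(H\geq1)\geq1-(1-t/n)^k\geq1-e^{-\kappa}\geq\tfrac12\min\{1,\kappa\}.
\label{eq:hit}
\end{equation}
With the side variable, $N=H+1$ and $\lfloor N/2\rfloor\geq H/2$. So~(\ref{eq:lowD}) and~(\ref{eq:lowT}) give,
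\begin{equation}
D^*\geq\frac\kappa2\log\frac1\omega,\qquad T^*\geq\frac14\min\{1,\kappa\}.
\label{eq:with}
\end{equation}

Without the side variable, $N=H$. Given $1\in J$, the variable $H-1$ is hypergeometric with mean $(k-1)(t-1)/(n-1)\geq\kappa/4$. The estimate~(\ref{eq:hit}), applied to it, shows that,
$$\E[H{\mathbf 1}\{H\geq2\}]=\kappa\Pr(H\geq2\,|\,1\in J)\geq\frac\kappa8\min\{1,\kappa\}.$$
Also $\E[H^2{\mathbf 1}\{H\geq2\}]\leq2\E[H(H-1)]\leq2\kappa^2$, so the Cauchy--Schwarz inequality gives $\Pr(H\geq2)\geq\min\{1,\kappa\}^2/128$. Since $\lfloor H/2\rfloor\geq H/3$ when $H\geq2$, we conclude that,
\begin{equation}
D_0^*\geq\frac\kappa{24}\min\{1,\kappa\}\log\frac1\omega,\qquad
T_0^*\geq\frac1{256}\min\{1,\kappa\}^2.
\label{eq:without}
\end{equation}
Substituting~(\ref{eq:parameters}) into~(\ref{eq:with}) and~(\ref{eq:without}), and averaging each resulting bound with the corresponding one in~(\ref{eq:birthday}), proves the theorem.
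\qed

\end{document}
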